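# Approximate projections on bounded-rank tensors with a power-law angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods on bounded-rank tensors need a direction in the tangent cone that correlates with the anti-gradient. The best direction is NP-hard to compute, and the known polynomial-time substitutes are only guaranteed to keep a fraction of its correlation that is exponentially small in the order. We show that, for fixed rank, this loss can be replaced by a power law. Consider a tree format with $\ell$ edges, such as the Tucker or tensor train format, and a point whose ranks are at most $k$ below their bounds. Let a unit tensor have a projection of norm $s$ onto the tangent cone. Given a constant-factor lower estimate of $s$, one randomized sweep of $\ell$ singular value decompositions finds, with probability at least $s^2/2$, a tangent direction of correlation at least $s^{O(k^2\log(2\ell k/s))}/13$, whatever the mode sizes. For objectives that are bounded below and have a Lipschitz gradient, we deduce a method whose accumulation points are almost surely stationary. For fixed rank, its iteration complexity is quasi-polynomial in the order and the inverse accuracy, and independent of the mode sizes.

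## 1. Introduction

We consider the problem

$$\min_X f(X)\quad\text{s.t.}\quad X\in\mathcal M:=\{X\in\mathcal H:\ \operatorname{rank}X_{(e)}\le r_e\ \text{for every edge } e\}.\tag{1.1}$$

Here $\mathcal H$ is a space of real tensors of order $d$ whose modes sit at the vertices of a tree with $\ell$ edges, and $X_{(e)}$ is the unfolding obtained by cutting the edge $e$. A star gives the Tucker format, a path gives the tensor train (TT) format, and a binary tree gives the hierarchical Tucker format. In these cases $\ell\le 2d$.

A point $X$ is stationary if $\chi(X):=\|\mathrm P_{\mathrm T_X\mathcal M}(-\nabla f(X))\|$ vanishes, where $\mathrm T_X\mathcal M$ is the Bouligand tangent cone. At rank-deficient points this projection is intractable. Given a tensor $G$, methods therefore use a direction $V\in \mathrm T_X\mathcal M$ that satisfies an *angle condition*

$$\langle G,V\rangle\ge\omega\,\|\mathrm P_{\mathrm T_X\mathcal M}(G)\|\,\|V\|.\tag{1.2}$$

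The decrease of $f$ guaranteed by one step is proportional to $\omega^2$.

**Related work and motivation.** For matrices, (1.2) holds with $\omega=1$ [20]. A descent method can still converge to a non-stationary rank-deficient point [16], and rank reduction prevents this [18]. Gao, Peng and Yuan [9] obtained methods that accumulate at stationary points in the Tucker format. Their approximate projection satisfies (1.2) with

$$\omega^2=\frac1{|I|+1}\prod_{i\in I}\frac{r_i-\underline r_i}{\min\{n_i,n_{-i}\}},$$

where $\underline r_i$ are the current ranks, $I$ is the set of deficient modes, $n_i$ are the mode sizes, and $n_{-i}=\prod_{j\ne i}n_j$. Third-order tensor trains are treated in [21].

The constant $\omega$ is exponentially small in the order. Thus the curse of dimensionality, which tree formats remove from storage, returns in the progress per iteration. The difficulty is already present at $X=0$, where the projection is the best low-rank approximation of $G$. Let $\|G\|=1$ and let $s$ be the norm of that approximation. Three kinds of guarantee are known.

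1. The hierarchical SVD and the TT-SVD are quasi-optimal with factor $\sqrt\ell$ [11, 19]. This gives no correlation at all when $s^2\le1-1/\ell$.
2. For rank one and mode size $n$, the best known polynomial-time ratio is $n^{-(d-2)/2}$, up to logarithmic factors [12].
3. There are schemes with additive error $\epsilon$ for rank one [7, 2, 3], and for matrix product states and bounded-degree trees [5]. The last three of these papers work in a quantum learning model. Such schemes are informative only for $\epsilon<s^2$, and their running time cannot be expected to be polynomial in $1/\epsilon$ [13]. For instance, the bound in [3] contains the factor $2^{\widetilde O(\epsilon^{-8})}$.

This leaves a basic question. If the tangent cone contains a good direction, can a useful one be found in polynomial time when the order is large?

**Contribution.** We give a positive answer for fixed rank. Put $s=\|\mathrm P_{\mathrm T_X\mathcal M}(G)\|/\|G\|$, and let $k\geq 1$ bound the rank deficiencies of $X$. For a parameter $m\ge4\ell k/s^2$, one randomized sweep returns, with probability at least $s^2/2$, a direction $V\in\mathrm T_X\mathcal M$ with

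$$\frac{\langle G,V\rangle}{\|G\|\,\|V\|}\ \ge\ \frac1{13}\,s^{\,O(k^2\log(\ell m))}.$$

This is Theorem 3.1. For fixed $k$ and $s$, the bound is inverse polynomial in $d$. For fixed $k$ and $s\ge d^{-O(1)}$, it is $d^{-O(\log d)}$. To our knowledge the result is new even for rank-one approximation. A comparable improvement of the constant in (1.2) is NP-hard (Proposition 3.5).

We then combine the sweep with a rank-decreasing step. If $f$ is bounded below and has a Lipschitz gradient, the expected number of iterates that fail a multiscale test of $\varepsilon$-stationarity is $(2/\varepsilon)^{O(r^2\log(\ell r/\varepsilon))}$, where $r=\max_e r_e$ (Theorem 4.3). The test uses the exact measure $\chi$.

The proof treats each truncation as a measurement. The correlation lost in a random step is bounded by the information that the step gains about the unknown optimal direction, and the total information is at most $\log(1/s^2)$.

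Several ingredients have precedents. The shrinkage rule is that of Frequent Directions [17], and random truncation of tensor networks appears in [8]. Raising an unknown fidelity by post-selection is the idea of stabilizer bootstrapping [6]. Chain rules for relative entropy are used similarly in [4], and the fourth-moment argument in Lemma 3.2 follows [1].

**Organization.** Section 2 develops the geometry. Section 3 proves the angle condition. Section 4 analyzes the first-order method, and Section 5 concludes.

## 2. Geometry of tree tensor varieties

### 2.1. Notation

Each vertex $v$ carries a space $\mathbb R^{n_v}$, with $n_v=1$ allowed, and $\mathcal H=\bigotimes_v\mathbb R^{n_v}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Cutting an edge splits the vertices into two *sides* $\beta$ and $\beta^c$. A linear map on the modes in $\beta$ is extended to $\mathcal H$ by the identity on the other modes.

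Root the tree and number the edges $1,\dots,\ell$ so that descendants come first. Let $\beta_j$ be the side of edge $j$ away from the root. Then:

$$\text{if } i<j,\ \text{one side of edge } j \text{ is disjoint from }\beta_i.\tag{2.1}$$

At edge $j$, tensors are viewed as matrices with rows indexed by $\beta_j$.

Fix $X\in\mathcal M$. For a side $\beta$, let $U_\beta$ be the column space of the unfolding of $X$ with rows $\beta$. Let $P_\beta$ be the orthogonal projector onto $U_\beta$, and put $P_\beta^\perp=I-P_\beta$. These spaces are nested:

$$\beta\subseteq\beta'\quad\Longrightarrow\quad P_{\beta'}\le P_\beta .\tag{2.2}$$

Indeed, $U_{\beta'}$ is spanned by contractions of $X=P_\beta X$ over modes outside $\beta'$. Define

$$k_j=r_j-\operatorname{rank}X_{(j)},\qquad B_j=P_{\beta_j}^\perp P_{\beta_j^c}^\perp,\qquad \mathcal K=\{V:\operatorname{rank}(B_jV)\le k_j\ \text{for all }j\}.$$

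We call $B_jV$ the $j$-th *block* of $V$. If $X=0$, then $B_j=I$ and $\mathcal K=\mathcal M$.

### 2.2. Block operations and sweeps

Let $\beta$ be a side of edge $j$. A *block operation on $\beta$* is a map

$$O=c\,(I-B_j)+LB_j,$$

where $c\in\mathbb R$ and $L=P_\beta^\perp LP_\beta^\perp$ acts on the modes in $\beta$.

**Lemma 2.1.** Let edge $i\ne j$ have a side $\gamma$ disjoint from $\beta$. Then $B_iO=\Lambda B_i$, where $\Lambda=cP_\beta+L$. In particular, $O$ does not enlarge the column space of the $i$-th block unfolded with rows $\gamma$, and it does not increase the rank of that block.

*Proof.* Since $\gamma\subseteq\beta^c$, (2.2) gives $P_\gamma^\perp P_{\beta^c}^\perp=P_\gamma^\perp$. Also, $P_\gamma^\perp$ commutes with maps on $\beta$. Hence $P_\gamma^\perp O=\Lambda P_\gamma^\perp$.

Since $\beta\subseteq\gamma^c$, we have $P_{\gamma^c}\le P_\beta$, so $\Lambda P_{\gamma^c}=cP_{\gamma^c}=P_{\gamma^c}\Lambda$. Therefore $B_iO=P_{\gamma^c}^\perp\Lambda P_\gamma^\perp=\Lambda B_i$. Finally, $\Lambda$ acts on modes outside $\gamma$, so it multiplies the unfolding from the right. ∎

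A *sweep* started at $G$ is a sequence $T_0=G$, $T_j=O_jT_{j-1}$ for $j=1,\dots,\ell$, where $O_j$ is a block operation on $\beta_j$ with these properties:

- $c_j\in\{0,1\}$, and $L_j$ is symmetric with $\|L_j\|_2\le1$;
- the range $S_j$ of $L_j$ lies in the column space of $B_jT_{j-1}$, and $\dim S_j\le k_j$.

**Lemma 2.2.** For every sweep, $T_\ell$ and $V:=O_1\cdots O_\ell T_\ell$ belong to $\mathcal K$, and

$$\langle G,V\rangle=\|T_\ell\|^2\ge\|T_\ell\|\,\|V\|.$$

If all edge unfoldings of $G$ have rank at most $R$, then all blocks of $T_j$ and of $O_j\cdots O_\ell T_\ell$ have rank at most $R$.

*Proof.* Each $O_j$ is a symmetric contraction, which gives the displayed relations.

Let $\mathcal L_j$ be the linear space of tensors whose $i$-th block has its columns in $S_i$ for all $i\le j$. We show by induction that $O_j\mathcal L_{j-1}\subseteq\mathcal L_j$, and hence that $T_j\in\mathcal L_j$. Let $W\in\mathcal L_{j-1}$. The condition at edge $j$ is clear. For $i<j$ with $\beta_i$ disjoint from $\beta_j$, apply Lemma 2.1.

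Now let $\beta_i\subset\beta_j$. Since $S_j$ lies in the column space of $B_jT_{j-1}$, we can write $L_jB_jW=L'B_jT_{j-1}$ with $L'$ acting on $\beta_j^c$. So $O_jW$ is a sum of two block operations on $\beta_j^c$, one applied to $W$ and one to $T_{j-1}$. Both tensors lie in $\mathcal L_{j-1}$, and Lemma 2.1 applies again. This completes the induction.

It follows that $O_j\cdots O_\ell T_\ell\in\mathcal L_j$. By (2.1) and Lemma 2.1, $O_j$ does not increase the ranks of blocks with index greater than $j$. The remaining claims follow. ∎

**Corollary 2.3.** Let $t_j(G)$ be the distance from $B_jG$ to the matrices of rank at most $k_j$. Then $\operatorname{dist}(G,\mathcal K)\le\sum_jt_j(G)$.

*Proof.* Take $c_j=1$, and let $L_j$ project onto the leading $k_j$ left singular vectors of $B_jT_{j-1}$, omitting those with singular value zero. The maps $\Lambda$ are contractions, so the singular values of later blocks do not increase. Hence $\|T_j-T_{j-1}\|\le t_j(G)$. ∎

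### 2.3. Tangent cones and retraction-free directions

The first statement below is known for the standard formats [15, 10, 22]. The second adapts the retraction-free directions of [20, 9] to trees.

**Proposition 2.4.** We have $\mathrm T_X\mathcal M=\mathcal K$. Every $V\in\mathcal K$ is an orthogonal sum $V_1+\dots+V_{\ell+1}$ such that $X+tV_j\in\mathcal M$ for all $j$ and all $t\in\mathbb R$.

*Proof.* The matrix formula [20, Theorem 3.2], applied at each edge, gives $\mathrm T_X\mathcal M\subseteq\mathcal K$. Conversely, let $V\in\mathcal K$. Taking a Schur complement shows that the $j$-th unfolding of $X+tV$ is within $O(t^2)$ of a matrix of rank at most $r_j$. Corollary 2.3 with base point $0$ gives $\operatorname{dist}(X+tV,\mathcal M)=O(t^2)$. So $V$ is tangent.

Let $\hat P_j$ project onto the sum of the column spaces of $X$ and $P_{\beta_j^c}^\perp V$ at edge $j$. This space has dimension at most $r_j$. If $\beta_i\subset\beta_j$, then $\hat P_i$ fixes both $X$ and $P^\perp_{\beta_j^c}V=P^\perp_{\beta_j^c}P^\perp_{\beta_i^c}V$, so $\hat P_j\le\hat P_i$. Thus all the $\hat P_j$ commute, and

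$$V_j=\hat P_1\cdots\hat P_{j-1}(I-\hat P_j)V\quad(j\le\ell),\qquad V_{\ell+1}=\hat P_1\cdots\hat P_\ell V$$

are orthogonal with sum $V$.

Every $\hat P_i$ fixes $X+tV_{\ell+1}$, so this tensor is feasible. Let $j\le\ell$. The projector $P_{\beta_j^c}$ fixes $(I-\hat P_j)V$. It commutes with $\hat P_i$ for $i<j$, because either their modes are disjoint or $P_{\beta_j^c}\le P_{\beta_i}\le\hat P_i$. So $X+tV_j$ is fixed by $P_{\beta_j^c}$ and by $\hat P_i$ for $i<j$. Each edge $i\ge j$ has a side $\gamma\subseteq\beta_j^c$, and $P_\gamma$ fixes $X+tV_j$ by (2.2). Hence all rank bounds hold. ∎

## 3. A randomized approximate projection

### 3.1. Algorithm

At each edge, the algorithm either shrinks the singular values of the block or jumps to a random rank-one part of it.

**Algorithm 1.** Input: $X\in\mathcal M$, $G\in\mathcal H$, and an integer $m\ge2$. Set $T_0=G$. For $j=1,\dots,\ell$, return $0$ if $T_{j-1}=0$, and otherwise proceed as follows.

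1. Compute a compact SVD $B_jT_{j-1}=\sum_{i\le\rho}\sigma_iu_iv_i^\top$, and put $\sigma_i=0$ for $i>\rho$. Let $\mu=\min\{m,\rho\}$ if $k_j\ge1$, and $\mu=0$ otherwise. Set
$$\theta_i=\min\Big\{1,\frac{\sigma_{k_j+1}^2}{\sigma_i^2}\Big\}\quad(i\le\rho),\qquad p=\frac{\sum_{i\le\mu}\theta_i\sigma_i^2}{\|T_{j-1}\|^2}.$$
2. With probability $1-p$, *shrink*: take $c_j=1$ and $L_j=\sum_{i\le\rho}\sqrt{1-\theta_i}\,u_iu_i^\top$.
3. Otherwise, *jump*. Draw $g\in\mathbb R^\mu$ with density proportional to $\sum_{i\le\mu}\theta_i\sigma_i^2g_i^2$ relative to the standard Gaussian law. Put $z=\sum_{i\le\mu}\sqrt{\theta_i}\,g_iu_i$, and take $c_j=0$ and $L_j=zz^\top/\|z\|^2$.
4. Set $T_j=O_jT_{j-1}$.

Return $V=O_1\cdots O_\ell T_\ell$.

To sample $g$, choose an index $i\le\mu$ with probability proportional to $\theta_i\sigma_i^2$. Give $g_i$ a random sign and a chi-distributed modulus with three degrees of freedom. The other coordinates are standard normal.

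Since $\theta_i=1$ for $i>k_j$, Algorithm 1 is a sweep. Let $R$ be the largest rank of an edge unfolding of $G$. By Lemma 2.2, all tensors along the sweep have edge ranks at most $R+2r$. So on trees of bounded degree, with $G$ stored in the tree format, the standard operations [11, 19] carry out the algorithm at a cost polynomial in $\ell$, $\max_vn_v$, $r$ and $R$. We assume exact arithmetic throughout.

**Theorem 3.1 (power-law angle condition).** Let $X\in\mathcal M$, $G\ne0$, and $s=\|\mathrm P_{\mathrm T_X\mathcal M}(G)\|/\|G\|>0$. Let $k\ge\max\{1,k_1,\dots,k_\ell\}$. Assume that $m\ge4\ell k/s^2$ or $m\ge R$. Then, with probability at least $s^2/2$, Algorithm 1 returns a nonzero $V\in\mathrm T_X\mathcal M$ with

$$\langle G,V\rangle\ge\frac{s^{\Gamma}}{13}\,\|G\|\,\|V\|,\qquad\Gamma=C_0k^2\log(\ell m),\qquad C_0=24000.$$

The best of $\lceil2s^{-2}\log(1/\delta)\rceil$ independent runs therefore satisfies this bound with probability at least $1-\delta$.

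### 3.2. Analysis of one step

The weights $\theta_i$ make the $k_j+1$ largest values of $\theta_i\sigma_i^2$ equal. The first lemma shows that a Gaussian vector can distinguish such a spectrum from every matrix of rank $k_j$.

**Lemma 3.2.** Let $A$ and $D$ be positive semidefinite, and let $k\ge1$. Suppose that $\operatorname{rank}A\le k$ and that the largest eigenvalue of $D$ has multiplicity at least $k+1$. For a standard Gaussian vector $g$,

$$\operatorname{tr}A\le5832\,k^2H^2,\qquad H^2:=\mathbb E\Big(\sqrt{g^\top Ag}-\sqrt{g^\top Dg}\Big)^2.$$

*Proof.* Put $\Delta=A-D$, $Z=g^\top\Delta g$ and $t^2=\mathbb EZ^2=2\|\Delta\|^2+(\operatorname{tr}\Delta)^2$. The top eigenspace of $D$ meets $\ker A$ nontrivially, so $\|D\|_2\le\|\Delta\|$. If $\Pi$ projects onto the range of $A$, then

$$\operatorname{tr}D=\operatorname{tr}(\Pi D)+\operatorname{tr}(\Pi\Delta)-\operatorname{tr}\Delta\le(k+\sqrt k)\|\Delta\|+|\operatorname{tr}\Delta|.$$

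Hence $w:=\operatorname{tr}A+\operatorname{tr}D\le4k\|\Delta\|+3|\operatorname{tr}\Delta|\le6kt$.

Gaussian hypercontractivity in degree two gives $\mathbb EZ^4\le81t^4$ [14, Theorem 5.10]. By Hölder's inequality, $\mathbb E|Z|\ge t/9\ge w/(54k)$. By the Cauchy–Schwarz inequality, $(\mathbb E|Z|)^2\le2wH^2$. Thus $w\le2(54k)^2H^2$. ∎

The second lemma tracks the best correlation that is still available. Define

$$a_j(T)=\max\{\langle T,V\rangle^2:\ \|V\|\le1,\ \operatorname{rank}(B_iV)\le k_i\ \text{for all }i>j\}.$$

Then $a_0(G)=s^2\|G\|^2$ and $a_\ell(T)=\|T\|^2$.

**Lemma 3.3.** For every $T$ and $j$, there are $\alpha\ge0$ and an orthogonal projector $\Pi$ of rank at most $k_j$ with the following property. The matrix $Y=(B_jT)\Pi$ satisfies

$$a_{j-1}(T)\le\alpha+\|Y\|^2,\qquad a_j(OT)\ge c^2\alpha+\|LY\|^2$$

for every block operation $O=c(I-B_j)+LB_j$ on $\beta_j$.

*Proof.* Let $V$ attain $a_{j-1}(T)$. Write $V_1=B_jV$ and $V_0=V-V_1$. Let $tV_0$ be the orthogonal projection of $T$ onto the span of $V_0$, and put $\alpha=\|tV_0\|^2$. Let $\Pi$ project onto the row space of $V_1$. Then $\langle T,V\rangle=\langle tV_0+Y,V\rangle$, which gives the first inequality.

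The tensor $V'=ctV_0+LY$ is the image of $V$ under the block operation on $\beta_j$ with scalar $ct$ and matrix $LYV_1^\dagger$. By (2.1) and Lemma 2.1, it satisfies the rank bounds for $i>j$. Moreover,

$$\langle OT,V'\rangle=\|V'\|^2=c^2\alpha+\|LY\|^2.$$

This gives the second inequality. ∎

### 3.3. Proof of Theorem 3.1

Let $\mathbb P$ be the law of the algorithm. We compare it with an auxiliary law $\mathbb Q$ that favors the optimal direction. Write

$$a_j=a_j(T_j),\qquad F_j=a_j/\|T_j\|^2,$$

so that $F_0=s^2$ and $F_j\le1$.

**Step 1: the auxiliary law.** Consider step $j$ and suppose that $a_{j-1}>0$. Take $\alpha$, $\Pi$ and $Y$ from Lemma 3.3 for $T_{j-1}$. They can be chosen semialgebraically, hence measurably. Put $N=\|T_{j-1}\|^2$ and $b=\alpha+\|Y\|^2\ge a_{j-1}$. With $z=z(g)$ as in the algorithm, define the quadratic forms

$$\varphi(g)=\frac1N\sum_{i\le\mu}\theta_i\sigma_i^2g_i^2,\qquad\psi(g)=\frac1b\|z^\top Y\|^2.$$

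Let $\gamma$ now denote the standard Gaussian law. Then $\int\varphi\,d\gamma=p$, and we put $q=\int\psi\,d\gamma$. Define two measures on the outcomes of the step, including an artificial outcome *stop*:

| | shrink | jump with $g$ | stop |
|---|---|---|---|
| $\nu$ | $p_0=1-p-p_\infty$ | $\varphi\,d\gamma$ | $p_\infty=N^{-1}\sum_{i>\mu}\sigma_i^2$ |
| $\nu^*$ | $q_0=1-q-q_\infty$ | $\psi\,d\gamma$ | $q_\infty=b^{-1}\sum_{\mu<i\le\rho}\lVert u_i^\top Y\rVert^2$ |

Under either assumption on $m$, we have $\theta_i=1$ for $\mu<i\le\rho$. A direct computation and Lemma 3.3 then show that $p_0,q_0\ge0$ and

$$\begin{aligned}&\text{after a shrink:}&&\|T_j\|^2=Np_0,&&a_j\ge bq_0,\\&\text{after a jump:}&&\|T_j\|^2=N\varphi(g)/\|z\|^2,&&a_j\ge b\,\psi(g)/\|z\|^2.\end{aligned}\tag{3.1}$$

So $\nu$ and $\nu^*$ are probability measures. Let $\mathbb Q$ be the law of the process that uses $\nu^*$ at every step and ends at the outcome *stop*. By (3.1), $a_j$ stays positive $\mathbb Q$-almost surely until the process ends. Sums and products over $j$ below run over the steps actually taken.

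**Step 2: the information budget.** Let $\lambda_j=d\nu^*/d\nu$, evaluated at the outcome of step $j$. For a shrink or a jump, (3.1) gives $F_j\ge\lambda_jF_{j-1}$. For a stop, $\lambda_jF_{j-1}\le1$, because $\|u_i^\top Y\|\le\sigma_i$. Therefore

$$\prod_j\lambda_j\le s^{-2}.\tag{3.2}$$

The algorithm gives each shrink or jump at least its $\nu$-probability. So every event $\mathcal E$ that consists of paths without a stop satisfies

$$\mathbb P(\mathcal E)\ge s^2\,\mathbb Q(\mathcal E).\tag{3.3}$$

By (3.2) and the chain rule for relative entropy,

$$\mathbb E_{\mathbb Q}\sum_j\mathrm{KL}(\nu^*\|\nu)\le\log s^{-2}.$$

Relative entropy dominates the squared Hellinger distance, so $\mathrm{KL}(\nu^*\|\nu)\ge\int(\sqrt\psi-\sqrt\varphi)^2d\gamma$.

If $q>0$, then $k_j\ge1$, $\sigma_{k_j+1}>0$ and $\mu\ge k_j+1$. The form $\psi$ has rank at most $k_j$, and the $k_j+1$ largest eigenvalues of $\varphi$ coincide. Lemma 3.2 therefore yields

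$$\mathbb E_{\mathbb Q}\sum_jq\le5832\,k^2\log s^{-2}.\tag{3.4}$$

**Step 3: stopping is unlikely.** If $k_j=0$, then $Y=0$ and $q_\infty=0$. If $k_j\ge1$ and $m\ge R$, then $\mu=\rho$ by Lemma 2.2, and again $q_\infty=0$. In the remaining case,

$$q_\infty=\frac1b\sum_{m<i\le\rho}\sigma_i^2\|\Pi v_i\|^2\le\frac{k\sigma_{m+1}^2}{b}\le\frac{k}{mF_{j-1}}.$$

Each $1/\lambda_i$ has conditional $\mathbb Q$-mean at most one, and $1/F_{j-1}\le s^{-2}\prod_{i<j}\lambda_i^{-1}$ on paths that reach step $j$. So step $j$ stops with probability at most $k/(ms^2)$. Under either assumption on $m$,

$$\mathbb Q(\text{stop})=\mathbb E_{\mathbb Q}\sum_jq_\infty\le\tfrac14.\tag{3.5}$$

**Step 4: the loss of correlation.** Define $D_j=\log(1/q_0)$ for a shrink, $D_j=\log(\|z\|^2/\psi(g))$ for a jump, and $D_j=0$ for a stop. These numbers are nonnegative, since $\psi(g)\le\|z\|^2$. By (3.1), $a_j\ge e^{-D_j}a_{j-1}$ unless the process stops.

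We have $q_0\log(1/q_0)\le q+q_\infty$ and $\int\|z\|^2d\gamma\le m$. By Jensen's inequality, the conditional mean of $D_j$ is at most

$$q+q_\infty+q\log\frac mq\ \le\ q\log(\ell m)+\frac1\ell+q_\infty,$$

where we used $q\log(1/(\ell q))\le1/\ell-q$. Summing over $j$ and applying (3.4) and (3.5), we obtain

$$\mathbb E_{\mathbb Q}\sum_jD_j\le\bar D:=5832\,k^2\log(\ell m)\log s^{-2}+\tfrac54.$$

Let $\mathcal E$ be the event that no stop occurs and $\sum_jD_j\le4\bar D$. Markov's inequality and (3.5) give $\mathbb Q(\mathcal E)\ge1/2$. By (3.3), $\mathbb P(\mathcal E)\ge s^2/2$. On $\mathcal E$,

$$\|T_\ell\|=\sqrt{a_\ell}\ge e^{-2\bar D}s\|G\|=e^{-5/2}s^{1+23328k^2\log(\ell m)}\|G\|\ge\frac{s^\Gamma}{13}\|G\|.$$

Lemma 2.2 and Proposition 2.4 complete the proof. ∎

### 3.4. A consequence and a comparison

At $X=0$, Theorem 3.1 concerns the best approximation of $G$ in $\mathcal M$, and its output respects the rank bounds. For rank one it gives a decomposition of the kind studied in [7], with more terms but with a quasi-polynomial cost in the order and the accuracy.

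**Corollary 3.4.** Let $A$ be a tensor train of order $d\ge 2$ with $\|A\|=1$, and let $0<\varepsilon\le1/2$. With probability at least $1-\delta$, one can write $A$ as a sum of $\varepsilon^{-O(\log(d/\varepsilon))}$ rank-one tensors and a remainder of spectral norm at most $\varepsilon$. The cost is polynomial in this number, the size of the representation of $A$, and $\log(1/\delta)$.

*Proof.* Apply Algorithm 1 to the current remainder, with $X=0$, all $r_j=1$ and $m=\lceil4\ell/\varepsilon^2\rceil$. Subtract the projection onto the output line whenever this lowers the squared norm by at least $\eta=\varepsilon^{2\Gamma}/169$. This happens at most $1/\eta$ times.

While the spectral norm exceeds $\varepsilon$, each run succeeds with probability at least $\varepsilon^2/2$. Stop after $\lceil2\varepsilon^{-2}\log(2/(\eta\delta))\rceil$ consecutive failures, and apply a union bound. ∎

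The linear condition (1.2) behaves very differently.

**Proposition 3.5.** Let $X=0$ and let all ranks be one.

(a) For odd $d\ge3$ and $n\ge2$, there is a unit tensor with $s\ge3/5$ on which the approximate projection of [9], with the modes in their natural order, has correlation at most $n^{-(d-1)/4}$.

(b) For every fixed $\delta\in(0,1)$, it is NP-hard to find a nonzero rank-one $V$ satisfying (1.2) with $\omega=2^{-d^{1-\delta}}$, for $G$ given as a tensor train.

*Proof.* (a) Let $d=2h+1$ and

$$G=\tfrac45\,e_1\otimes(I_n/\sqrt n)^{\otimes h}+\tfrac35\,e_2\otimes(e_1\otimes e_2)^{\otimes h}.$$

The leading left singular vector in the first mode is $e_1$. Every unit rank-one tensor with first factor $e_1$ has correlation at most $n^{-h/2}$ with $G$.

(b) Let $A$ be a third-order tensor with spectral norm $\|A\|_\sigma$. Then $G=A^{\otimes h}$ is a tensor train of order $d=3h$ with spectral norm $\|A\|_\sigma^h$. A unit rank-one solution of (1.2) is a product of $h$ third-order unit factors. One of them has correlation at least $2^{-3d^{-\delta}}\|A\|_\sigma$ with $A$ in absolute value. With polynomially large $h$, this approximates $\|A\|_\sigma$ to any inverse-polynomial relative error, which is NP-hard [13]. ∎

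In the instances of (b), $s$ can be exponentially small, so there is no conflict with Theorem 3.1.

## 4. A randomized retraction-free method with rank decrease

In this section, $f$ is bounded below on $\mathcal H$ and $\nabla f$ is Lipschitz continuous on $\mathcal H$. Since $\mathcal M$ is a cone, we can rescale $X$ and $f$ so that the Lipschitz constant is $1$ and $f(X^{(0)})-\inf_{\mathcal H}f\le1/2$. Then $\|\nabla f\|\le1$ on the initial sublevel set. Accuracies refer to this normalization.

### 4.1. Algorithm

For $i\ge1$, define

$$\varepsilon_i=2^{-i},\quad m_i=\frac{16\ell r}{\varepsilon_i^{2}},\quad\Gamma_i=C_0r^2\log(\ell m_i),\quad\omega_i=\frac{(\varepsilon_i/2)^{\Gamma_i}}{7\sqrt{\ell+1}},\quad\tau_i=\frac{\omega_i^2}{8\ell r}.$$

Given $X\in\mathcal M$, construct $X^{[i]}$ as follows. As long as some edge unfolding has a singular value in $(0,\tau_i)$, take the first such edge and delete its smallest nonzero singular triplet.

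A deletion multiplies the tensor by an orthogonal projector, which can be placed on either side of the edge. Hence no singular value of any edge unfolding increases. There are at most $\ell r$ deletions, so

$$X^{[i]}\in\mathcal M,\qquad\|X-X^{[i]}\|\le\omega_i^2/8.\tag{4.1}$$

**Algorithm 2.** One iteration from $X=X^{(t)}$ consists of the following steps.

1. Draw $i\ge1$ with probability $2^{-i}$, and put $G=-\nabla f(X^{[i]})$.
2. Run Algorithm 1 on $(X^{[i]},G,m_i)$. If it returns $0$, set $X^{(t+1)}=X$ and end the iteration.
3. Split the output as in Proposition 2.4. Among the normalized nonzero pieces, let $W$ maximize $|\langle G,W\rangle|$.
4. Put $Y=X^{[i]}+\langle G,W\rangle W\in\mathcal M$. Set $X^{(t+1)}=Y$ if $f(Y)<f(X)$, and $X^{(t+1)}=X$ otherwise.

On trees of bounded degree, an iteration has polynomial cost whenever $f$ and a tree representation of $\nabla f$ can be evaluated at polynomial cost. Tensor completion is an example, since its gradient is a sum of one rank-one tensor per observed entry.

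### 4.2. Sufficient decrease

**Proposition 4.1.** Let $f(X)\le f(X^{(0)})$ and $\chi(X^{[i]})>\varepsilon_i$. Then one iteration from $X$ decreases $f$ by at least $\omega_i^2/4$ with probability at least $\varepsilon_i^3/8$.

*Proof.* The scale $i$ is drawn with probability $\varepsilon_i$. By (4.1), $\|G\|\le2$, so $s=\chi(X^{[i]})/\|G\|\ge\varepsilon_i/2$. Apply Theorem 3.1 with $k=r$. With probability at least $\varepsilon_i^2/8$,

$$\frac{\langle G,V\rangle}{\|V\|}\ge\frac{\chi(X^{[i]})\,s^{\Gamma_i-1}}{13}\ge\frac{(\varepsilon_i/2)^{\Gamma_i}}7.$$

The $\ell+1$ pieces of $V$ are orthogonal, so $|\langle G,W\rangle|\ge\omega_i$. The descent lemma gives $f(Y)\le f(X^{[i]})-\omega_i^2/2$. By (4.1), $f(X^{[i]})\le f(X)+\omega_i^2/4$. ∎

### 4.3. Convergence to stationary points

A small value of $\chi(X)$ alone is a poor certificate, because $\chi$ is not lower semicontinuous [16]. For $\varepsilon=2^{-J}$, we call $X$ *$\varepsilon$-stationary at all scales* if

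$$\chi(X^{[i]})\le\varepsilon_i\qquad\text{for all }i\le J.$$

The next result shows that this test also controls nearby points of lower rank. Let $\sigma_{\min}(X)$ be the smallest nonzero singular value over all edge unfoldings, with $\sigma_{\min}(0)=\infty$.

**Proposition 4.2.** Let $X,X^*\in\mathcal M$ with $f(X)\le f(X^{(0)})$. Suppose that $\sigma_{\min}(X^*)\ge2\tau_i$ and $\eta:=\|X-X^*\|\le\tau_i/(2\ell r)$. Then

$$\chi(X^*)\le\chi(X^{[i]})+6\ell^2r\,\eta/\tau_i.$$

*Proof.* At each edge, call a singular value *excess* if its index is larger than the corresponding rank of $X^*$. The excess singular values of $X$ are at most $\eta$, and deletions keep them so.

While the current tensor is within $\tau_i$ of $X^*$, its other singular values are at least $\tau_i$. By induction, only excess values are deleted, and the distance to $X^*$ stays at most $(\ell r+1)\eta\le\tau_i$. Since $\eta<\tau_i$, no nonzero excess value survives. So $X^{[i]}$ has the same ranks as $X^*$, and $\eta':=\|X^{[i]}-X^*\|\le2\ell r\eta$.

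The projectors at the two points have equal ranks. Hence

$$\|P_\beta-P_\beta^*\|_2=\|P_\beta^\perp P_\beta^*\|_2\le\eta'/(2\tau_i),\qquad\|B_j-B_j^*\|_2\le\eta'/\tau_i.$$

By Corollary 2.3, every unit vector of $\mathrm T_{X^*}\mathcal M$ is within $\ell\eta'/\tau_i$ of its projection onto $\mathrm T_{X^{[i]}}\mathcal M$, and that projection has norm at most one. Since $\|\nabla f(X^{[i]})\|\le2$,

$$\chi(X^*)\le\chi(X^{[i]})+2\ell\eta'/\tau_i+\eta'.$$

The claim follows from $\tau_i\le1$. ∎

**Theorem 4.3.** Let $f$ be bounded below on $\mathcal H$ with Lipschitz continuous gradient, normalized as above. Let $(X^{(t)})$ be generated by Algorithm 2.

(a) There is an absolute constant $C$ such that, for every $\varepsilon=2^{-J}$ with $J\ge1$, the expected number of indices $t$ for which $X^{(t)}$ is not $\varepsilon$-stationary at all scales is at most

$$(2/\varepsilon)^{Cr^2\log(\ell r/\varepsilon)}.$$

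(b) Almost surely, every accumulation point of $(X^{(t)})$ is stationary for (1.1).

*Proof.* The values $f(X^{(t)})$ are nonincreasing, and their total decrease is at most $1/2$. By Proposition 4.1, each iterate that fails the test at scale $i$ gives an expected decrease of at least $\varepsilon_i^3\omega_i^2/32$. The expected number of such iterates is therefore at most

$$16\,\varepsilon_i^{-3}\omega_i^{-2}=784\,(\ell+1)\,\varepsilon_i^{-3}(2/\varepsilon_i)^{2\Gamma_i}.$$

Summing over $i\le J$ proves (a).

In particular, almost surely, the test at each scale fails only finitely often. Let $X^*$ be an accumulation point, and take any $i$ with $2\tau_i\le\sigma_{\min}(X^*)$. Proposition 4.2, applied along a subsequence converging to $X^*$, gives $\chi(X^*)\le\varepsilon_i$. Letting $i\to\infty$ proves (b). ∎

## 5. Conclusion and perspectives

For fixed rank, the exponential loss in the angle condition can be replaced by a power law with a logarithmic exponent, at every point of every tree tensor variety. This gives a first-order method whose iteration complexity is quasi-polynomial in the order and the inverse accuracy, and independent of the mode sizes.

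These are worst-case asymptotic results. The constant $C_0$ is large and has not been optimized, and we make no claim about practical speed. For small order and small mode sizes, the linear condition of [9] gives the better bound. Two questions remain open: whether the logarithm in the exponent can be removed, and whether the exponent must grow with the rank deficiency.

## References

1. A. Ambainis and J. Emerson, *Quantum t-designs: t-wise independence in the quantum world*, CCC 2007.
2. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang, *Learning the closest product state*, STOC 2025.
3. Z. Bao, J. Helsen, and T. Nguyen, *Fully tolerant product state testing and closest product state learning*, arXiv:2610.01979.
4. F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, STOC 2013.
5. C. Cedillo Vayson de Pradenne and J. Cotler, *Proper agnostic learning of matrix product states and tree tensor networks*, arXiv:2609.30148.
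6. S. Chen, W. Gong, Q. Ye, and Z. Zhang, *Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation*, STOC 2025.
7. W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala, *Tensor decomposition and approximation schemes for constraint satisfaction problems*, STOC 2005.
8. A. J. Ferris, *Unbiased Monte Carlo for the age of tensor networks*, arXiv:1507.00767.
9. B. Gao, R. Peng, and Y.-x. Yuan, *First-order methods on bounded-rank tensors converging to stationary points*, arXiv:2503.04523.
10. B. Gao, R. Peng, and Y.-x. Yuan, *Low-rank optimization on Tucker tensor varieties*, Math. Program., 214 (2025), pp. 357–407.
11. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.
12. S. He, H. Hu, B. Jiang, and Z. Li, *Approximating tensor norms via sphere covering: bridging the gap between primal and dual*, SIAM J. Optim., 33 (2023).
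13. C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013).
14. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
15. B. Kutschan, *Tangent cones to tensor train varieties*, Linear Algebra Appl., 544 (2018).
16. E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, Math. Program., 199 (2023), pp. 831–864.
17. E. Liberty, *Simple and deterministic matrix sketching*, KDD 2013.
18. G. Olikier, K. A. Gallivan, and P.-A. Absil, *Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points*, Math. Oper. Res., 2026.
19. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.
20. R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim., 25 (2015), pp. 622–646.
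21. C. Vermeylen, G. Olikier, and M. Van Barel, *An approximate projection onto the tangent cone to the variety of third-order tensors of bounded tensor-train rank*, Geometric Science of Information, 2023.
22. Y. Yang, B. Gao, and Y.-x. Yuan, *Variational analysis of determinantal varieties*, arXiv:2511.22613.
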